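\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\sol}{\mathbf{X}^{\ast}_{\tau}}
\newcommand{\strat}{\boldsymbol{\mathcal{X}}}
\newcommand{\filter}{\mathcal{F}}
\newcommand{\play}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
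\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[An Elementary Proof for Discounted Exponential Learning]
{An Elementary Convergence Proof for Discounted Exponential Learning in Stochastic Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discounted exponential learning is a method for stochastic semidefinite programming, designed by Gaujal and Mertikopoulos for multi-antenna wireless networks.
Their main theorem says that its last iterate converges almost surely to the solution of an entropy-regularized problem.
We give a short, self-contained proof under the same hypotheses.
It consists of one trace identity, the scalar inequality $(t\log t)''\geq1$ on $(0,1]$, and two telescoping sums.
It uses no differential equation, no derivative of the matrix exponential or the entropy, no first-order optimality condition, no uniform bound on the scores and no martingale convergence theorem.
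As further applications of the underlying estimate, we treat unbounded noise, slowly decreasing step-sizes, and asynchronous updates with delays.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Stochastic semidefinite programming asks for a positive-semidefinite matrix that minimizes the expectation of a random convex cost.
A typical instance is the choice of a transmit covariance matrix for a wireless channel whose law is unknown.
There, the optimizer sees only noisy gradients, and the matrix in use at each instant is the algorithm's current iterate, so convergence of time averages is not enough.
For such problems, Gaujal and Mertikopoulos \cite{GM15} proposed \emph{discounted exponential learning}.
Their main result \cite[Theorem~3.1]{GM15} is that its iterates converge almost surely to the minimizer of the mean cost plus a small entropic penalty.
The purpose of this paper is to prove that theorem with as little machinery as possible.

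Two approaches to results of this kind are in use.
The first, taken in \cite{GM15}, goes through continuous time.
One bounds the algorithm's scores, shows that they track a differential equation, finds a Lyapunov function by differentiating the matrix exponential, and concludes with the theory of asymptotic pseudotrajectories \cite{Ben99}.
Last-iterate theorems for the undiscounted scheme and for general mirror maps followed in \cite{MBNS17,ZMBBG20}.

The second approach stays in discrete time and follows the Bregman divergence between the solution and the iterate.
Nedi\'c and Lee \cite{NL14} and Lei and Zhou \cite{LZ20} obtain almost sure convergence of mirror descent in this way, by combining a one-step estimate with supermartingale convergence.
The closest work to ours concerns regularized updates.
Indeed, after a change of step-size, the method of \cite{GM15} is an instance of the composite mirror descent of Duchi et al.\ \cite{DSST10}.
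For such updates, Sokota et al.\ \cite{Sok23} show that the divergence contracts when gradients are exact and the solution is interior, and Fiegel et al.\ \cite{FMKVP25} bound its expectation for a bandit version on the simplex.
The shortest proof of the theorem that we can assemble from this literature has four parts:
write the update as a proximal step and use its optimality condition;
apply the three-point identity \cite{CT93};
invoke the strong convexity of the matrix entropy;
and finish with the theorem of Doob or of Robbins and Siegmund \cite{RS71}.

Our proof belongs to the second family, but it needs less.
Taking the trace of the update against a test matrix gives an exact identity, which replaces the first two parts.
The solution then enters through a single comparison of objective values, so we need not know that it is interior.
Strong convexity is required only in the Frobenius norm, where it reduces to a scalar inequality.
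Finally, since the resulting estimate holds along each sample path, we can square it instead of appealing to a convergence theorem.
The only probabilistic step is to take the expectation of a sum.

The individual ingredients are not new, and our contribution is their reduction to this short argument.
Relative entropy was used as a potential for matrix exponential updates by Tsuda, R\"atsch and Warmuth \cite{TRW05}.
Lemma~\ref{lem:Klein} is a classical form of Klein's inequality, with its classical proof \cite{OP93}.
Lemma~\ref{lem:step} is a directly derived variant of the one-step bounds of \cite{DSST10,Sok23}.
The squaring step proves a case of a lemma on series due to Alber, Iusem and Solodov \cite{AIS98}, versions of which were applied to stochastic optimization in \cite{Mai13,Ora20}.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:analysis} contains the theorem and its complete proof.
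Section~\ref{sec:applications} is a supplement.
It uses the same estimate, together with two textbook facts about martingales, to recover the asynchronous theorem of \cite{GM15} and to prove two extensions that are stated there without proof.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{The core problem}

We equip the $M\times M$ Hermitian matrices with the inner product $\ip{\bX}{\bY}=\tr(\bX\bY)$ and the associated Frobenius norm $\norm{\cdot}$.
The set $\strat=\{\bX\succcurlyeq0:\tr\bX=1\}$ is convex, compact and contained in the unit ball.
The problem studied in \cite{GM15} is
\begin{equation}
\label{eq:SSP}
\tag{SSP}
\begin{aligned}
\text{minimize}&\quad F(\bX)=\ex[f(\bX;\omega)],\\
\text{subject to}&\quad \bX\in\strat,
\end{aligned}
\end{equation}
where the mean cost $F$ is convex and smooth on $\strat$.
Its gradient $\bV=\nabla F$ is therefore bounded, say $\norm{\bV(\bX)}\leq L$, and
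\begin{equation}
\label{eq:convex}
F(\bX)-F(\bP)\leq\ip{\bV(\bX)}{\bX-\bP}\leq L\norm{\bX-\bP}
\quad\text{for all $\bX,\bP\in\strat$}.
\end{equation}

At stage $n$, the optimizer selects $\bX(n)\in\strat$ and then receives a Hermitian gradient estimate $\hV(n)$.
Let $\filter_n$ denote the history of the process at that stage, so that $\bX(n)$ is $\filter_n$-measurable.
The hypothesis of \cite{GM15} is:

\begin{assumption}
\label{asm:noise}
The estimates $\hV(n)$ are uniformly bounded, and
\begin{equation}
\label{eq:unbiased}
\tag{A1}
\ex[\hV(n)\mid\filter_n]=\bV(\bX(n))\quad\text{for all $n\geq1$}.
\end{equation}
\end{assumption}

Under this assumption, we take $L$ large enough that $\norm{\hV(n)}\leq L$ as well.

\subsection{Entropic regularization}

For $\bP,\bX\in\strat$ with $\bX\succ0$, the negative von Neumann entropy and the relative entropy are
\[
h(\bP)=\tr(\bP\log\bP),
\qquad
D(\bP,\bX)=h(\bP)-\ip{\bP}{\log\bX},
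\]
where $0\log0=0$.
The function $h$ is continuous on $\strat$, and $D(\bX,\bX)=0$.
By compactness, for every $\tau>0$ there is a solution $\sol$ of the regularized problem
\begin{equation}
\label{eq:SPtau}
\tag{SP$_\tau$}
\begin{aligned}
\text{minimize}&\quad F(\bX)+\tau h(\bX),\\
\text{subject to}&\quad \bX\in\strat.
\end{aligned}
\end{equation}
It is unique because $h$ is strictly convex (Lemma~\ref{lem:Klein} below).

\section{Algorithm and Results}
\label{sec:analysis}

Fix a discount parameter $\tau>0$, step-sizes $\gamma_n>0$ and a Hermitian initial score $\bY(1)$.
Discounted exponential learning is the recursion
\begin{equation}
\label{eq:DXL}
\tag{DXL}
\bX(n)=\frac{\exp\bY(n)}{\tr[\exp\bY(n)]},
\qquad
\bY(n+1)=\bY(n)-\gamma_n\big(\hV(n)+\tau\bY(n)\big).
\end{equation}
The result to be proved is the following:

\begin{theorem}[Gaujal and Mertikopoulos]
\label{thm:main}
Suppose that Assumption~\ref{asm:noise} holds and that $\sum_n\gamma_n^2<\sum_n\gamma_n=\infty$.
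Then the iterates $\bX(n)$ of \eqref{eq:DXL} converge almost surely to the solution $\sol$ of \eqref{eq:SPtau}.
Moreover, \eqref{eq:SSP} has a solution $\bX^{\ast}$ such that the error $\varepsilon(\tau)=\norm{\sol-\bX^{\ast}}$ tends to $0$ as $\tau\to0$.
\end{theorem}

\begin{remark}
The proof does not use smoothness beyond \eqref{eq:convex}.
It therefore applies unchanged to a nonsmooth convex $F$ with a bounded selection $\bV$ of subgradients.
The step-sizes need not be monotone.
\end{remark}

The plan is to follow the single quantity
\[
D_n=D(\sol,\bX(n)).
\]
We first show that it controls the distance to $\sol$, then estimate its change over one step, and finally sum that estimate in two ways.

\begin{lemma}
\label{lem:Klein}
If $\bP,\bX\in\strat$ and $\bX\succ0$, then $D(\bP,\bX)\geq\frac12\norm{\bP-\bX}^2$.
In particular, $h$ is strictly convex on $\strat$.
\end{lemma}

\begin{proof}
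Let $u_i$ and $v_j$ be orthonormal eigenbases of $\bP$ and $\bX$, with eigenvalues $p_i\in[0,1]$ and $x_j\in(0,1]$, and put $w_{ij}=|u_i^{\dag}v_j|^2$.
Then $\tr[\phi(\bP)\psi(\bX)]=\sum_{i,j}w_{ij}\phi(p_i)\psi(x_j)$ for any functions $\phi$ and $\psi$.
As $\tr\bP=\tr\bX$, this gives
\begin{align*}
D(\bP,\bX)
&=\sum\nolimits_{i,j}w_{ij}\,(p_i\log p_i-p_i\log x_j-p_i+x_j)\\
&\geq\tfrac12\sum\nolimits_{i,j}w_{ij}\,(p_i-x_j)^2
=\tfrac12\norm{\bP-\bX}^2,
\end{align*}
by Taylor's formula for $t\log t$, whose second derivative is at least $1$ on $(0,1]$.

If $\bX$ is the midpoint of $\bP,\bP'\succ0$, adding the bounds for $\bP$ and $\bP'$ gives $h(\bP)+h(\bP')-2h(\bX)\geq\frac14\norm{\bP-\bP'}^2$.
This extends to all of $\strat$ by continuity.
\end{proof}

The next estimate is deterministic and holds for any Hermitian $\hV(n)$:

\begin{lemma}
\label{lem:step}
Let $\xi_n=\ip{\hV(n)-\bV(\bX(n))}{\sol-\bX(n)}$.
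If $\tau\gamma_n\leq\frac12$, then
\begin{equation}
\label{eq:step}
D_{n+1}\leq(1-\tau\gamma_n)D_n+\gamma_n\xi_n+\gamma_n^2\big(L+\norm{\hV(n)}\big)^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\bX,\bX^+,\hV,\gamma$ for $\bX(n),\bX(n+1),\hV(n),\gamma_n$, and let $\delta=\norm{\bX^+-\bX}$.
Each $\log\bX(n)$ differs from $\bY(n)$ by a multiple of $\bI$, so \eqref{eq:DXL} gives
$\log\bX^+=(1-\tau\gamma)\log\bX-\gamma\hV+c\bI$ for some scalar $c$.
Taking the trace against any $\bP\in\strat$, we obtain
\begin{equation}
\label{eq:identity}
D(\bP,\bX^+)=(1-\tau\gamma)D(\bP,\bX)+\gamma\big[\tau h(\bP)+\ip{\hV}{\bP}\big]-c.
\end{equation}
Subtract the case $\bP=\bX^+$ from the case $\bP=\sol$.
Since $(1-\tau\gamma)D(\bX^+,\bX)\geq\delta^2/4$ by Lemma~\ref{lem:Klein}, the result is
\[
D_{n+1}\leq(1-\tau\gamma)D_n-\delta^2/4
+\gamma\big[\tau h(\sol)-\tau h(\bX^+)+\ip{\hV}{\sol-\bX^+}\big].
\]
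The minimality of $\sol$ and \eqref{eq:convex} give
\[
\tau h(\sol)-\tau h(\bX^+)\leq F(\bX^+)-F(\sol)\leq L\delta+\ip{\bV(\bX)}{\bX-\sol},
\]
so the last bracket is at most $\xi_n+b\delta$, where $b=L+\norm{\hV}$.
The claim follows from $\gamma b\delta-\delta^2/4\leq\gamma^2b^2$.
\end{proof}

These two lemmas are all that we need:

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $n_0$ such that $\tau\gamma_n\leq\frac12$ for $n\geq n_0$.
Assumption~\ref{asm:noise} gives $\ex\xi_n=0$ and $|\xi_n|\leq4L$.
Each $D_n$ is nonnegative, and it is integrable because it is a continuous function of finitely many bounded observations.
Taking expectations in \eqref{eq:step} and summing, we get
\[
\tau\ex\sum_{n\geq n_0}\gamma_nD_n\leq\ex D_{n_0}+4L^2\sum_{n\geq n_0}\gamma_n^2<\infty.
\]
Thus, almost surely, $\sum_n\gamma_nD_n<\infty$.
As $\sum_n\gamma_n=\infty$, this forces $\liminf_nD_n=0$.

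On the other hand, \eqref{eq:step} implies $0\leq D_{n+1}\leq D_n+C\gamma_n$ for $n\geq n_0$, with $C=4L+2L^2/\tau$.
Squaring this inequality and summing from any $m\geq n_0$, we get
\begin{equation}
\label{eq:square}
\sup_{n\geq m}D_n^2\leq D_m^2+\sum_{n\geq m}\big(2C\gamma_nD_n+C^2\gamma_n^2\big).
\end{equation}
Almost surely, the last sum is the tail of a convergent series, so the right-hand side has lower limit $0$ as $m\to\infty$.
Hence $D_n\to0$, and $\bX(n)\to\sol$ by Lemma~\ref{lem:Klein}.

For the last assertion, let $\bP$ be any solution of \eqref{eq:SSP}.
Then
\[
0\leq F(\sol)-F(\bP)\leq\tau\big[h(\bP)-h(\sol)\big].
\]
Since $h$ is bounded and continuous, every limit point of $\sol$ as $\tau\to0$ solves \eqref{eq:SSP} and minimizes $h$ over the convex set of solutions.
By strict convexity there is only one such point $\bX^{\ast}$, and compactness gives $\sol\to\bX^{\ast}$.
\end{proof}

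It is worth noting why no preliminary bound on the scores was needed.
Viewed as a gradient method for $F+\tau h$, the algorithm moves along $\hV+\tau\log\bX$, which blows up at the boundary of $\strat$.
In \eqref{eq:identity}, however, the term $\tau\log\bX$ is absorbed exactly into the factor $1-\tau\gamma$, and only $\hV$ is left to estimate.
This is also why $D_n$ can rise by at most $C\gamma_n$ in one step, which allows \eqref{eq:square} to replace a supermartingale argument.

\section{Applications to Perturbed and Asynchronous Updates}
\label{sec:applications}

Lemma~\ref{lem:step} also handles the variants of \eqref{eq:DXL} considered in \cite{GM15}.
In this section, smoothness of $F$ is used in the form that $\bV$ is Lipschitz, and the history $\filter_n$ is understood to include all earlier observations.
We will use two standard facts about real martingale differences $Z_j$ \cite{Wil91}, applied to matrices coordinate by coordinate:
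\begin{itemize}
\item[(M1)] If $\sum_j\ex Z_j^2<\infty$, then $\sum_jZ_j$ converges almost surely.
\item[(M2)] If $|Z_j|\leq b_j$ for constants $b_j$, then, for every $\eta>0$,
\[
\mathbb{P}\Big(\Big|\sum\nolimits_{j\leq n}Z_j\Big|\geq\eta\Big)\leq2\exp\Big(-\frac{\eta^2}{2\sum_{j\leq n}b_j^2}\Big).
\]
\end{itemize}

\subsection{Perturbed updates}

We describe errors by a decomposition that is familiar in stochastic approximation \cite{KC78,WCK96}.
The following statement is deterministic.

\begin{proposition}
\label{prop:robust}
Let $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$, and let $\bX(n)$ be obtained from $\bY(n)$ as in \eqref{eq:DXL}.
Suppose that, for some Hermitian $\bR(n)\to0$,
\begin{equation}
\label{eq:perturbed}
\bY(n+1)=\bY(n)-\gamma_n\big(\bV(\bX(n))+\tau\bY(n)\big)+\bR(n+1)-\bR(n)+o(\gamma_n).
\end{equation}
Then $\bX(n)\to\sol$.
\end{proposition}

\begin{proof}
If the scores $\bY,\bY'$ produce $\bX,\bX'$, then Lemma~\ref{lem:Klein} gives
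$\norm{\bX-\bX'}^2\leq D(\bX,\bX')+D(\bX',\bX)=\ip{\bX-\bX'}{\bY-\bY'}$, so
\begin{equation}
\label{eq:Lipschitz}
\norm{\bX-\bX'}\leq\norm{\bY-\bY'}.
\end{equation}
Let $\bX'(n)$ be produced by $\bY'(n)=\bY(n)-\bR(n)$.
Then $\bX(n)-\bX'(n)\to0$, and \eqref{eq:perturbed} says that $\bY'(n)$ follows \eqref{eq:DXL} with observations $\bV(\bX'(n))+o(1)$.
By Lemma~\ref{lem:step}, $D_n'=D(\sol,\bX'(n))$ satisfies $D'_{n+1}\leq(1-\tau\gamma_n)D'_n+o(\gamma_n)$.
For each $\eta>0$, we therefore have $D'_{n+1}-\eta\leq(1-\tau\gamma_n)(D'_n-\eta)$ for large $n$.
Iterating and using $\sum_n\gamma_n=\infty$ gives $\limsup_nD_n'\leq\eta$.
Thus $D'_n\to0$, and Lemma~\ref{lem:Klein} completes the proof.
\end{proof}

This yields the two extensions announced in \cite[Remarks~3.2 and~3.3]{GM15}:

\begin{corollary}
\label{cor:extensions}
The conclusion of Theorem~\ref{thm:main} holds in each of the following cases:
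\begin{enumerate}
\item[\textup{(a)}] \eqref{eq:unbiased} holds, $\sup_n\ex\norm{\hV(n)}^2<\infty$ and $\sum_n\gamma_n^2<\sum_n\gamma_n=\infty$;
\item[\textup{(b)}] Assumption~\ref{asm:noise} holds and $\gamma_n=n^{-a}$ with $0<a<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\bU(n)=\hV(n)-\bV(\bX(n))$.
In case (a), apply Proposition~\ref{prop:robust} with $\bR(n)=\sum_{m\geq n}\gamma_m\bU(m)$, which converges almost surely by (M1).

In case (b), choose $n_0$ so that $\tau\gamma_n\leq1$ and $\gamma_n-\gamma_{n+1}\leq\tau\gamma_n^2/2$ for $n\geq n_0$.
Set $\bR(n_0)=0$ and $\bR(n+1)=(1-\tau\gamma_n)\bR(n)-\gamma_n\bU(n)$.
Then \eqref{eq:perturbed} holds with remainder $\tau\gamma_n\bR(n)$, provided that $\bR(n)\to0$.
Now $\bR(n)$ is a linear combination of $\bU(n_0),\dots,\bU(n-1)$ with deterministic coefficients.
The sum $s_n$ of their squares satisfies $s_{n+1}\leq(1-\tau\gamma_n)s_n+\gamma_n^2$, so $s_n\leq2\gamma_n/\tau$ by induction.
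By (M2), each coordinate of $\bR(n)$ in an orthonormal basis exceeds $\eta$ in absolute value with probability at most $2\exp(-\tau\eta^2n^a/(16L^2))$.
The Borel--Cantelli lemma gives $\bR(n)\to0$ almost surely.
\end{proof}

\subsection{Asynchronous implementation}

Suppose now that agents $k=1,\dots,K$ each control a positive-semidefinite matrix $\bX_k$ of unit trace, and that $F$ is convex and smooth in the profile $\bX=(\bX_1,\dots,\bX_K)$.
We write $\bV_k=\nabla_{\bX_k}F$, normalize each agent's exponential separately, and define $\ip{\cdot}{\cdot}$, $h$ and $D$ by summing over agents.
All the preceding results carry over with the same proofs:
in \eqref{eq:identity}, $c$ becomes a sum of $K$ scalars, and the bound on $|\xi_n|$ gains a factor $\sqrt K$.

In the asynchronous scheme of \cite[Section~3.2]{GM15}, only the agents in a random set $\play_n$ act at stage $n$.
If $n_k$ counts the updates of agent $k$ up to and including that stage, the recursion is
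\begin{equation}
\label{eq:async}
\bY_k(n+1)=\bY_k(n)-\alpha_k(n)\big(\hV_k(n)+\tau\bY_k(n)\big),
\end{equation}
where $\alpha_k(n)=\gamma_{n_k}$ if $k\in\play_n$ and $\alpha_k(n)=0$ otherwise.
The estimates are uniformly bounded, but they refer to a delayed profile:
\begin{equation}
\label{eq:delay}
\ex[\hV_k(n)\mid\filter_n]=\bV_k\big(\bX_1(n-d_1(n)),\dots,\bX_K(n-d_K(n))\big).
\end{equation}
Here $\filter_n$ also records $\play_n$ and the delays $d_k(n)$.

\begin{theorem}
\label{thm:async}
Let $\gamma_n=\gamma/n$ with $\gamma>0$.
Suppose that, almost surely, the delays are bounded and $n_k/n$ has a positive limit $\rho_k$ for each $k$.
Then the iterates of \eqref{eq:async} satisfy $\bX(n)\to\sol$ almost surely.
\end{theorem}

This covers \cite[Theorem~3.8]{GM15}, where the positive update rates come from a Markov chain hypothesis on $\play_n$.
The proof uses the fact that harmonic step-sizes equalize the agents' clocks, an effect known from the work of Borkar \cite{Bor98}.

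\begin{proof}
Let $\bU_k(n)=\hV_k(n)-\ex[\hV_k(n)\mid\filter_n]$.
Since $\alpha_k(n)$ is $\filter_n$-measurable and $\sum_n\alpha_k(n)^2\leq\sum_n\gamma_n^2$, the series $\sum_n\alpha_k(n)\bU_k(n)$ converges almost surely by (M1).
Fix a sample path on which this and the hypotheses hold.

We have $\alpha_k(n)=O(1/n)$, so $\bY_k(n+1)$ is eventually a convex combination of $\bY_k(n)$ and $-\hV_k(n)/\tau$.
Hence the scores are bounded and their increments are $O(1/n)$.
By \eqref{eq:Lipschitz}, the same is true of $\bX(n)$ and of $\bG_k(n)=\bV_k(\bX(n))+\tau\bY_k(n)$.
The delays in \eqref{eq:delay} thus change the gradient by $O(1/n)$, and
\[
\bY_k(n+1)-\bY_k(n)=-\alpha_k(n)\big(\bG_k(n)+\bU_k(n)\big)+O(1/n^2).
\]
Next, $\sum_{m\leq n}(\alpha_k(m)-\gamma_m)=-\sum_{n_k<j\leq n}\gamma/j$ converges to $\gamma\log\rho_k$.
The tails $r_k(n)=\sum_{m\geq n}(\alpha_k(m)-\gamma_m)$ therefore tend to $0$, and so does
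\[
\bR_k(n)=r_k(n)\bG_k(n)+\sum\nolimits_{m\geq n}\alpha_k(m)\bU_k(m).
\]
Because $r_k(n+1)\big(\bG_k(n+1)-\bG_k(n)\big)=o(1/n)$, we have
\[
\bR_k(n+1)-\bR_k(n)=\gamma_n\bG_k(n)-\alpha_k(n)\big(\bG_k(n)+\bU_k(n)\big)+o(1/n).
\]
Comparing the increments of $\bY_k$ and $\bR_k$ gives \eqref{eq:perturbed}, and Proposition~\ref{prop:robust} applies.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have derived the almost sure convergence of discounted exponential learning from one pathwise estimate for the relative entropy.
Its expectation shows that the iterates come arbitrarily close to the regularized solution, and its square shows that they eventually stay close.
Because the estimate is deterministic, it also applies after the scores have been shifted by a vanishing error.
This accounts for unbounded noise, slowly decreasing step-sizes and asynchronous updates, again without passing to continuous time.

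\end{document}
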